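\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sT}{\mathsf{T}}

\begin{document}

\title[The group $G^TJG=J$ for a Gaussian $J$]{On the distribution of the group $\{G:G^TJG=J\}$ for a real Gaussian matrix $J$}
\author{Claude}
\date{Autonomous unpublished manuscript}

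\begin{abstract}
For almost every real $n\times n$ matrix $J$, the real solutions of $G^TJG=J$ form a product of circles, hyperbolas and punctured planes, with an extra sign when $n$ is odd. We ask how likely each product is when the entries of $J$ are independent standard normals.

We answer this for every $n$. The generating function of the probabilities is the square root of a determinant of order $\lfloor n/2\rfloor+1$ with entries in closed form. We also prove that the group is compact with probability $(e/4)^{n^2/8+o(n^2)}$.

Both results come from a Pfaffian form for the joint eigenvalue density of the cosquare $J^{-T}J$. For odd $n$ the method reveals a symmetry as well: once the eigenvalue $1$ is removed, the spectrum of $J^{-T}J$ has the same law as its negative.
\end{abstract}

\maketitle

\section{Introduction}

Our subject is the isometry group $G_J=\{G\in\mathrm{GL}(n,\R):G^TJG=J\}$ of a random real bilinear form. Edelman and Jeong \cite{EJ} point out that a generic real $J$ does not lead to a single generic group. Their first figure shows the four possibilities for $n=4$: circle $\times$ circle, hyperbola $\times$ circle, hyperbola $\times$ hyperbola, and $\C\setminus\{0\}$. Later they plot $G_J$ for randomly chosen $J$. How often does each picture come up?

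\begin{definition}
Write $n=2m+\epsilon$ with $\epsilon\in\{0,1\}$. We say that $G_J$ has \emph{type} $(a,b,c)$, where $a+b+2c=m$, if as a Lie group
\[
G_J\cong\{\pm1\}^\epsilon\times(S^1)^a\times(\R^\times)^b\times(\C^\times)^c .
\]
\end{definition}

Throughout, $J$ has independent real standard normal entries. Theorem \ref{thm:law} gives the probability of every type for every $n\ge2$. Table \ref{tab} lists the first cases.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & $(a,b,c)$ & $n=2m$ & $n=2m+1$\\ \hline
1 & $(1,0,0)$ & $1-\sqrt2/2$ & $1-\frac2\pi$\\
  & $(0,1,0)$ & $\sqrt2/2$ & $\frac2\pi$\\ \hline
2 & $(2,0,0)$ & $(7-4\sqrt2)/16$ & $\frac{19}{24}-\frac{20}{9\pi}$\\
  & $(1,1,0)$ & $\sqrt2/4$ & $\frac4{3\pi}$\\
  & $(0,2,0)$ & $3/8$ & $\frac8{9\pi}$\\
  & $(0,0,1)$ & $3/16$ & $\frac5{24}$\\ \hline
3 & $(3,0,0)$ & $(328-211\sqrt2)/2048$ & $\frac{83}{160}-\frac{1117}{600\pi}+\frac{64}{75\pi^2}$\\
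  & $(2,1,0)$ & $211\sqrt2/2048$ & $\frac{89}{120\pi}-\frac{64}{75\pi^2}$\\
  & $(1,2,0)$ & $25(4-\sqrt2)/256$ & $\frac{28}{25\pi}-\frac{64}{75\pi^2}$\\
  & $(0,3,0)$ & $25\sqrt2/256$ & $\frac{64}{75\pi^2}$\\
  & $(1,0,1)$ & $(920-485\sqrt2)/2048$ & $\frac{77}{160}-\frac{119}{120\pi}$\\
  & $(0,1,1)$ & $485\sqrt2/2048$ & $\frac{119}{120\pi}$\\ \hline
\end{tabular}
\medskip
\caption{Probability that $G_J$ has $a$ circles, $b$ hyperbolas and $c$ punctured planes.}\label{tab}
\end{table}

\begin{remark}
The group is compact whenever the symmetric part of $J$ is definite, as in the opening example of \cite{EJ}. This has probability $3^{-n^2/4+o(n^2)}$ \cite{DM}, roughly $e^{-0.275n^2}$. By Theorem \ref{thm:compact}, compactness has probability roughly $e^{-0.048n^2}$. So for large $n$ almost all compact groups come from forms with an indefinite symmetric part.
\end{remark}

The type is determined by how many eigenvalues of the cosquare $J^{-T}J$ are unimodular, real, or neither. This places the question next to the classical one about real eigenvalues of a random matrix \cite{EKS,E97}, and its version for a pencil of two independent matrices, solved by Forrester and Mays \cite{FM}. For complex palindromic pencils, De Ter\'an and Dopico \cite{DD} found the generic structures and counted unimodular eigenvalues in numerical experiments. Kieburg, Verbaarschot and Zafeiropoulos \cite{KVZ} found the joint density for a Gaussian matrix that is self-adjoint with respect to a fixed indefinite Hermitian form. Like ours, it is assembled from a two-point function. We know of no earlier determination of the joint density or the type probabilities for the real pencil $J-\lambda J^T$.

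The densities in \cite{E97,FM} come from a Schur decomposition. The analogue here is the anti-triangular form \cite{MMMM}, but a simple pair of unimodular eigenvalues cannot be deflated in this way. When $G_J$ is compact, nothing can be deflated at all. We start instead from averages of products of characteristic polynomials, which we evaluate exactly. They force the joint density to be a Pfaffian built from matrices of size $4$ or $5$. The unimodular eigenvalues are then accounted for by subtraction.

Section \ref{sec:back} sets up notation and states the results. Section \ref{sec:prod} computes the averages, and Sections \ref{sec:off} and \ref{sec:joint} derive the joint density. Section \ref{sec:count} computes the probabilities and Section \ref{sec:compact} treats compactness. Two technical lemmas are proved in the appendix.

\section{Background}\label{sec:back}

\subsection{Warm up: reading the group from a polynomial}
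Put $S=(J+J^T)/\sqrt2$ and $A=(J-J^T)/\sqrt2$. These matrices are independent. Fix the parity $\epsilon$. For $J$ of size $2k+\epsilon$ write
\[
P_k(z)=\det(S+\sqrt z\,A)=\ell_k\,p_k(z),\qquad p_k\text{ monic of degree }k .
\]
Thus $P_0=\ell_0$ equals $1$ if $\epsilon=0$, and is normal with variance $2$ if $\epsilon=1$.

\begin{lemma}
The coefficient vector of $p_m$ has a density. Almost surely $G_J$ has type $(a,b,c)$, where $p_m$ has $a$ negative roots, $b$ positive roots and $c$ pairs of nonreal roots.
\end{lemma}

\begin{proof}
Block diagonal matrices realize every monic polynomial with real roots. So the rational map $J\mapsto p_m$ is a submersion almost everywhere, and $p_m$ has a density.

Each root $z=\big(\frac{1+\lambda}{1-\lambda}\big)^2$ gives two eigenvalues $\lambda^{\pm1}$ of $C=J^{-T}J$, and for odd $n$ the remaining eigenvalue is $1$. Almost surely these are distinct. Every $G\in G_J$ commutes with $C$, so $G=f(C)$ for a real polynomial $f$. Since $C^TJ=JC^{-1}$, the equation $G^TJG=J$ says that $f(\lambda)f(1/\lambda)=1$ on the spectrum. Hence a unimodular pair ($z<0$) contributes $S^1$, a real pair ($z>0$) contributes $\R^\times$, a quadruple contributes $\C^\times$, and $\lambda=1$ contributes $\{\pm1\}$.
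\end{proof}

\subsection{Basics: weighted laws}
We compare different sizes through an integer parameter $\nu\ge1$. Let
\[
D_k=\prod_{r=0}^{k-1}(2r+\epsilon)!,\qquad Z_\nu=\frac{D_\nu}{\E|\ell_0|^\nu},\qquad \gamma=\nu+\frac{1+\epsilon}2,\qquad \alpha=\frac{2^{\gamma-2}\Gamma(\gamma)}{\sqrt\pi}.
\]

\begin{definition}
The measure $\rho_k$ on real monic polynomials of degree $k$ is given by
\[
\int h\,d\rho_k=\frac{D_k}{\E|\ell_0|^\nu}\,\E\big[|\ell_k|^{\nu-k}h(p_k)\big].
\]
We write $\rho_k(p)$ for its density in the coefficients of $p$. Define a skew-symmetric kernel on $\R\cup\{\infty\}$ by
\[
F(x,y)=\sgn(y-x)\,\rho_2\big((z-x)(z-y)\big),\qquad F(x,\infty)=\rho_1(z-x).
\]
\end{definition}

Note that $\rho_0=1$ and that $\rho_\nu/Z_\nu$ is the law of $p_\nu$. Statements about densities are meant almost everywhere.

Every $\zeta$ in the upper half plane is uniquely $\tan^2\phi$ with $0<\operatorname{Re}\phi<\pi/2$ and $\im\phi>0$. For such $\zeta$, and for $x>0$, put
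\[
w(x)=\frac{\alpha}{(1+x)^{\gamma}},\qquad W(\zeta)=\frac{\alpha^2\,\omega(2\im\phi)}{|1+\zeta|^{2\gamma}},\qquad \omega(y)=\frac{\int_y^\infty\cosh^{-2\gamma}v\,dv}{\int_0^\infty\cosh^{-2\gamma}v\,dv}.
\]

\subsection{Pfaffians}
Let $\Delta(u)=\prod_{i<j}(u_j-u_i)$. For a skew-symmetric $B$, let $B_I$ be the principal submatrix on $I$, with $\Pf B_\emptyset=1$. Let $\sgn(I^c,I)$ be the sign of the permutation that lists $I^c$ and then $I$. We use four classical identities (see, e.g., \cite{IW}), in which $|I|$ and $N$ are even, $H$ has $N$ rows, and $B$ is invertible in \eqref{eq:jacobi}:
\begin{gather}
\sgn(I^c,I)\Pf B_{I^c}=\Pf B\cdot\Pf(B^{-T})_I,\label{eq:jacobi}\\
\Pf(HBH^T)=\sum_{|I|=N}\Pf B_I\,\det[H_{ai}]_{a\le N,\,i\in I},\label{eq:minor}\\
\Big(\sum_I\Pf B_I\Pf B'_I\Big)^2=\det(\mathrm{Id}-BB'),\label{eq:square}\\
\prod_{1\le a<b\le N}\frac{y_b-y_a}{y_b+y_a}=\Pf\Big[\frac{y_b-y_a}{y_b+y_a}\Big].\label{eq:schur}
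\end{gather}
Some matrices have a last index called $\infty$. For a set $I$ of finite indices, $I^+$ means $I$ if $|I|$ is even and $I\cup\{\infty\}$ if $|I|$ is odd.

\subsection{Main results}

\begin{definition}
For $0\le i,j\le\nu-1$ let
\[
f_i(z)=\frac{(-1)^{\nu-1-i}z^i}{2^{\nu-1}\,i!\,(\nu-1-i)!},
\]
and let $\sL$ be the skew-symmetric matrix on $\{0,\dots,\nu-1,\infty\}$ with
\begin{align*}
\sL_{ij}&=\frac{2(i-j)(4\nu-3-2i-2j)}{4(i-j)^2-1}, & \sL_{i\infty}&=1 &&(\epsilon=0),\\
\sL_{ij}&=\frac{4(i-j)}{4(i-j)^2-1}, & \sL_{i\infty}&=\frac{2}{\sqrt\pi\,(2\nu-1-2i)} &&(\epsilon=1).
\end{align*}
Put $L(x,y)=\sum_{i,j=0}^{\nu-1}\sL_{ij}f_i(x)f_j(y)$.
\end{definition}

\begin{theorem}[Products of determinants]\label{thm:prod}
Let $k\ge0$, let $N$ be even and positive, and let $\nu=k+N$. Then
\[
\Delta(u)\;\E\prod_{a=1}^NP_k(u_a)=\frac{D_\nu}{D_k}\,\Pf\big[L(u_a,u_b)\big]_{a,b=1}^N .
\]
\end{theorem}

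\begin{corollary}[A symmetry for odd $n$]\label{cor:sym}
If $n=2m+1$, then $z^mP_m(1/z)$ and $P_m(z)$ have the same law as random polynomials. In particular the spectrum of $J^{-T}J$, with the eigenvalue $1$ removed, has the same law as its negative.
\end{corollary}

At $z=0$ the corollary amounts to the known factorization of the determinant of a GOE matrix of odd order \cite{BL}.

\begin{theorem}[Joint density]\label{thm:joint}
Let $k\le\nu$. If $p$ has degree $k$, real roots $x_1<\dots<x_l$, and roots $\zeta_1,\dots,\zeta_c$ in the upper half plane, then
\begin{equation}\label{eq:joint}
\rho_k(p)=\Pf\big[F(x_i,x_j)\big]\prod_{j=1}^cW(\zeta_j),
\end{equation}
where $x_{l+1}=\infty$ is appended if $l$ is odd. Moreover $F(y,\infty)=w(y)$ and $F(x,y)=F(x,\infty)w(y)$ whenever $y>0$ and $x<y$.
\end{theorem}

With $\nu=m$, the joint density of the roots of $p_m$ is therefore $2^c|\Delta|/Z_m$ times \eqref{eq:joint}, where $\Delta$ is taken over all $m$ roots. At negative arguments, $F$ is an integral over matrices of size at most $5$. We do not evaluate it in closed form, and the next two theorems do not require this.

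\begin{definition}\label{def:X}
Let $\nu=m$, so that $\gamma=(n+1)/2$. Put $\eta_0=\theta_0=0$ and
\[
\eta_j=\frac{1-\cos(j\pi/2)}j,\qquad \theta_j=\frac1j\left(\frac{\Gamma(\gamma+j/4)\Gamma(\gamma-j/4)}{\Gamma(\gamma)^2}-1\right)\qquad(j\neq0).
\]
Let $q,r$ run over the $m$ positive integers $n-1,n-3,\dots$. Define the column $\eta=(\eta_q)$ and the $m\times m$ matrices $\mathsf R,\mathsf C,\sT$ by
\begin{gather*}
\mathsf R_{qr}=\frac{\eta_{q+r}+\eta_{q-r}-2\eta_q}r+\eta_q\eta_r,\qquad
\mathsf C_{qr}=2(\eta_{q-r}\theta_{q+r}-\eta_{q+r}\theta_{q-r}),\\
\sum_q\sT_{iq}\sin q\phi=\frac{2^{(1+\epsilon)/2}\Gamma(\gamma)}{\sqrt\pi}\,\frac{(-1)^{m-1-i}}{i!\,(m-1-i)!}\,\sin^{2i+1}\!\phi\,\cos^{n-2-2i}\!\phi
\end{gather*}
for $0\le i<m$. Finally let
\[
\sX=\begin{bmatrix}\sT\big((s^2-1)\mathsf R+(t-1)\mathsf C\big)\sT^T&(s-1)\sT\eta\\-(s-1)(\sT\eta)^T&0\end{bmatrix}.
\]
\end{definition}

\begin{theorem}[The law of the group]\label{thm:law}
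Let $n=2m+\epsilon\ge2$ and $\nu=m$. The type $(a,b,c)$ of $G_J$ satisfies
\[
\E\big[s^bt^c\big]=\sum_{I\subset\{0,\dots,m-1\}}\Pf\sL_{I^+}\Pf\sX_{I^+}=\sqrt{\det(\mathrm{Id}-\sL\sX)},
\]
where the square root is the polynomial equal to $1$ at $s=t=1$.
\end{theorem}

\begin{theorem}[Compact groups]\label{thm:compact}
As $n\to\infty$,
\[
\mathbb P(G_J\text{ is compact})=(e/4)^{n^2/8+o(n^2)}.
\]
\end{theorem}

\begin{example}
Let $n=4$ and order the frequencies as $1,3$. Then
\[
\sT=\frac{3\sqrt2}{16}\begin{bmatrix}-1&-1\\3&-1\end{bmatrix},\quad\eta=\begin{bmatrix}1\\1/3\end{bmatrix},\quad\mathsf R_{31}=\frac23,\quad\mathsf C_{31}=\frac13,\quad\sL_{01}=-2 .
\]
Hence $\E[s^bt^c]=1+\frac{\sqrt2}4(s-1)+\frac38(s^2-1)+\frac3{16}(t-1)$. The four surfaces of \cite{EJ}, in the order listed in the introduction, appear about $8.4\%$, $35.4\%$, $37.5\%$ and $18.8\%$ of the time.
\end{example}

\begin{remark}
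Since $G_J=G_S\cap G_A$, rescaling $A$ by a nonzero constant does not change the group. So Theorems \ref{thm:law} and \ref{thm:compact} also hold for the real elliptic Gaussian ensembles with correlation in $(-1,1)$.
\end{remark}

\section{Averages of products of determinants}\label{sec:prod}

We move the average to the space $\mathfrak o(2N)$ of skew-symmetric matrices, with inner product $\langle X,X'\rangle=\sum_{a<b}X_{ab}X'_{ab}$ and standard Gaussian element $Y$. Put $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\Lambda(y)=\bigoplus_{a}y_a\Omega$.

For a set $I=\{i_1<\dots<i_N\}$ of nonnegative integers let $h_b=2i_b+\epsilon$. Let $\chi_I$ be the $\mathrm{SO}(2N)$-invariant polynomial with
\[
\chi_I(\Lambda(y))=\det[y_a^{h_b}]/\Delta(y^2)=(y_1\cdots y_N)^\epsilon s_\kappa(y^2),
\]
where $s_\kappa$ is a Schur polynomial. The $\chi_I$ are a basis of the polynomials that transform by $\det^\epsilon$ under $\mathrm O(2N)$.

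On invariant polynomials the Laplacian $\nabla^2$ acts as $\Delta(y^2)^{-1}\circ\sum_a\partial_{y_a}^2\circ\Delta(y^2)$ \cite{HC}. Thus $\mathcal Hf(X):=\E f(X+\ii Y)=e^{-\nabla^2/2}f(X)$ satisfies
\begin{equation}\label{eq:herm}
\mathcal H\chi_I(\Lambda(y))=\det[\He_{h_b}(y_a)]/\Delta(y^2),
\end{equation}
where $\He_h$ is the monic Hermite polynomial for the weight $e^{-y^2/2}$.

For $\Lambda\in\mathfrak o(2N)$ let $Q_\Lambda$ be a centered, complex valued, skew-symmetric Gaussian matrix with $\E\langle Q_\Lambda,X\rangle^2=-\frac12\tr(\Lambda X\Lambda X)$. Define a degree preserving operator on polynomials by
\begin{equation}\label{eq:T}
\mathcal Tf(\Lambda)=\E f(Q_\Lambda)=f(\partial_X)\,e^{-\frac14\tr(\Lambda X\Lambda X)}\big|_{X=0}.
\end{equation}
The first lemma is an instance of the duality obtained from anticommuting variables, as in \cite{BH}.

\begin{lemma}\label{lem:dual}
For $J$ of size $n$, $\ \E\prod_{a=1}^N\det(t_aS+\ii A)=(\mathcal T\mathcal H\Pf^n)(\Lambda(t))$.
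\end{lemma}

\begin{proof}
With $\Lambda=\Lambda(t)$, the product equals $\Pf(S\otimes\Lambda+A\otimes\mathrm{Id})$. Indeed the two have equal squares and agree at $S=\mathrm{Id}$, $A=0$.

In the exterior algebra on generators $e_{ia}$, the Pfaffian of $B$ is the top coefficient of $\exp[B]$, where $[B]=\frac12\sum B_{ia,jb}e_{ia}e_{jb}$. For centered Gaussian $B$ we have $\E\exp[B]=\exp(\frac12\E([B]^2))$. Let $\Xi_{ab}=\sum_ie_{ia}e_{ib}$, so that $[\mathrm{Id}\otimes X]=\langle X,\Xi\rangle$. The covariances $\delta_{ik}\delta_{jl}\pm\delta_{il}\delta_{jk}$ of $S$ and $A$ give
\[
\E\big([S\otimes\Lambda]^2\big)=-\tfrac12\tr(\Lambda\Xi\Lambda\Xi),\qquad\E\big([A\otimes\mathrm{Id}]^2\big)=-\langle\Xi,\Xi\rangle .
\]
So the average is unchanged if we replace the matrix by $\mathrm{Id}\otimes(Q_\Lambda+\ii Y)$, with $Q_\Lambda$ and $Y$ independent. Its Pfaffian is $\Pf(Q_\Lambda+\ii Y)^n$.
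\end{proof}

The next lemma reflects the fact, due to Kieburg, Forrester and Ipsen \cite{KFI}, that the $\chi_I$ are spherical functions for the congruence action. We give a direct proof.

\begin{lemma}
Each $\chi_I$ is an eigenvector of $\mathcal T$.
\end{lemma}

\begin{proof}
The exponential in \eqref{eq:T} is symmetric in $\Lambda$ and $X$. So $\mathcal T$ is self-adjoint for the inner product $(f,g)=f(\partial)g(0)=\E[\mathcal Hf(Y)\mathcal Hg(Y)]$. The parameters $y$ of $Y$ have density proportional to $\Delta(y^2)^2e^{-|y|^2/2}$ on $\R^N$, so by \eqref{eq:herm} the $\chi_I$ are orthogonal. It suffices to show that $\mathcal T$ is triangular in this basis.

We have $\mathcal Tf(g\Lambda g^T)=\E f(gQ_\Lambda g^T)$ for all $g\in\mathrm{GL}(2N)$. In particular $\mathcal T$ preserves the span of the $\chi_I$. Now $s_\kappa$ is a combination of products $\prod_je_{\mu'_j}$ of elementary symmetric polynomials, with $\mu\le\kappa$ in dominance order. Also $e_j(y^2)$ is the sum of the principal minors of order $2j$. If the first $2l$ rows and columns are multiplied by $\sqrt r$, this sum has degree at most $2\min(j,l)$ in $r$. So $\chi_I$ has degree at most $\epsilon l+2(\kappa_1+\dots+\kappa_l)$ in $r$.

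The same bound then holds for the total degree of $\mathcal T\chi_I(\Lambda(t))$ in $t_1,\dots,t_l$, for every $l$. Hence $\mathcal T\chi_I$ involves only partitions $\mu\le\kappa$.
\end{proof}

\begin{lemma}\label{lem:eig}
Let $N$ be even, $M=\nu-1$ and $I\subset\{0,\dots,M\}$. The eigenvalue of $\chi_I$ is
\[
\frac{(-2)^{-\binom N2}}{\Delta(I)}\prod_{i\in I}\frac{(2i+\epsilon)!}{(-2)^i\,i!}\;\Pf\big[\sL_{M-i,M-j}\big]_{i,j\in I}.
\]
\end{lemma}

\begin{proof}
Evaluate at $\Lambda=\Lambda(1,\dots,1)$, where $\chi_I(\Lambda)=\Delta(I)/\prod_{j<N}j!$. The form $-\frac12\tr(\Lambda X\Lambda X)$ equals $-\langle X,X\rangle$ on the centralizer $\mathfrak u(N)$ of $\Lambda$, and $\langle X,X\rangle$ on its orthogonal complement. So $\ii Q_\Lambda$ has the same moments as $Y'+\ii Y$, where $Y'$ is an independent Gaussian of variance $2$ on $\mathfrak u(N)$. Hence
\[
\mathcal T\chi_I(\Lambda)=(-1)^{d}\,\E\,\mathcal H\chi_I(Y'),\qquad d=\tfrac12\deg\chi_I=\sum_{i\in I}i+\frac{N\epsilon}2-\binom N2 .
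\]

Let $\varphi$ be the normal density of variance $2$. The parameters $y$ of $Y'$ have the GUE density $\Delta(y)^2\prod\varphi(y_a)\big/\big(2^{\binom N2}\prod_{j\le N}j!\big)$. Insert \eqref{eq:herm}. The integrand is entire, so we may shift every contour to $\R+\ii$. Then apply \eqref{eq:schur} to $\Delta(y)^2/\Delta(y^2)$ and expand the determinant. The eigenvalue becomes
\begin{equation}\label{eq:eig}
(-1)^d\,2^{-\binom N2}\Pf[g(h_a,h_b)]/\Delta(I),
\end{equation}
where
\[
g(h,h')=\iint_{(\R+\ii)^2}\frac{y'-y}{y'+y}\He_h(y)\He_{h'}(y')\varphi(y)\varphi(y')\,dy\,dy'.
\]
In the variables $y'\pm y$ the generating function separates:
\[
\sum g(h,h')\frac{s^ht^{h'}}{h!\,h'!}=(t-s)\big(\Psi+\mathrm{const}\cdot e^{-st}\big),\qquad\Psi=e^{-st}\int_0^{s+t}e^{r^2/2}dr .
\]
The constant affects only odd $h+h'$, which we do not need. Since $(s\partial_s-t\partial_t)\Psi=(s-t)e^{(s^2+t^2)/2}$, the coefficient of $s^{2i+1}t^{2j}$ in the symmetric function $\Psi$ is $1/\big(2^{i+j}i!\,j!\,(2i-2j+1)\big)$. Multiplying by $t-s$ gives
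\[
g(2i+\epsilon,2j+\epsilon)=(-1)^\epsilon\,\frac{(2i+\epsilon)!\,(2j+\epsilon)!}{2^{i+j}\,i!\,j!}\,\sL_{M-i,M-j}.
\]
Substitute this into \eqref{eq:eig}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prod}]
With $n=2k+\epsilon$ we have $\Pf^n=\chi_{\{k,\dots,M\}}$. The coefficient of $y^{2i+\epsilon}$ in $\He_{2r+\epsilon}$ is $(-2)^{i-r}(2r+\epsilon)!/\big((2i+\epsilon)!\,(r-i)!\big)$, and
\[
\det\big[1/(r-i)!\big]_{k\le r\le M,\ i\in I}=\Delta(I)\big/\textstyle\prod_{i\in I}(M-i)! .
\]
By \eqref{eq:herm} and Cauchy--Binet, the coefficient of $\chi_I$ in $\mathcal H\Pf^n$, for $I\subset\{0,\dots,M\}$, is
\[
\frac{D_\nu}{D_k}\,(-2)^{\binom N2-NM}\Delta(I)\prod_{i\in I}\frac{(-2)^i}{(2i+\epsilon)!\,(M-i)!},
\]
and no other $I$ occurs. Lemmas \ref{lem:dual} and \ref{lem:eig} now give
\[
\Delta(t^2)\,\E\prod_a\det(t_aS+\ii A)=\frac{D_\nu}{D_k}\sum_I\Pf[\sL_{M-i,M-j}]_{i,j\in I}\,\det\Big[\frac{t_a^{2i+\epsilon}}{2^Mi!\,(M-i)!}\Big]_{i\in I}.
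\]
Put $u_a=-t_a^{-2}$. Then $\det(t_aS+\ii A)=t_a^nP_k(u_a)$ and $\Delta(t^2)=\Delta(u)\prod t_a^{2N-2}$. The entries of the last determinant are $(-1)^Mt_a^{2M+\epsilon}f_{M-i}(u_a)$. The powers of $t_a$ cancel, and \eqref{eq:minor} finishes the proof.
\end{proof}

Polynomials of high degree in Gaussian variables need not be determined by their moments. Homogeneity removes this difficulty.

\begin{lemma}\label{lem:mom}
For $j=1,2$ let $g_j$ be a standard Gaussian vector and $\psi_j$ a homogeneous polynomial. Let $\Phi_1,\Phi_2$ be homogeneous polynomial maps of the same positive degree into one real vector space. If
\[
\E[\psi_1(g_1)f(\Phi_1(g_1))]=\E[\psi_2(g_2)f(\Phi_2(g_2))]
\]
for all even polynomials $f$, then the same holds for all bounded even Borel functions $f$.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sym}]
For $\epsilon=1$ we have $(xy)^ML(1/x,1/y)=-L(x,y)$. For even $N$ we have $\prod u_a^{N-1}\Delta(1/u)=(-1)^{N/2}\Delta(u)$. By Theorem \ref{thm:prod}, $P_m$ and its reversal have the same even moments. Both laws are symmetric under $P\mapsto-P$ because $n$ is odd. Apply Lemma \ref{lem:mom}, and note that $z\mapsto1/z$ corresponds to $\lambda\mapsto-\lambda$.
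\end{proof}

\section{Eigenvalues off the unit circle}\label{sec:off}

These eigenvalues can be deflated, and the two computations below follow the pattern of \cite{EKS,E97,FM}.

\begin{lemma}\label{lem:real}
For all $k,\nu\ge1$ and $x>0$ we have $\rho_k((z-x)p)=w(x)\rho_{k-1}(p)$.
\end{lemma}

\begin{proof}
Let $d=2k+\epsilon$. Positive roots $x=\tan^2\phi$ of $P_k$ correspond to zeros $(\phi,\pm v)$ of $(\cos\phi\,S+\sin\phi\,A)v$ on $(0,\pi/2)\times S^{d-1}$. We use the Kac--Rice formula, taking $v=e_1$ by orthogonal invariance. The density of the field at zero is $(2\pi)^{-d/2}/(\sqrt2\cos\phi)$.

Conditioned on a zero, $S_{11}=0$, and the remaining entries of the first columns of $S$ and $A$ are $-g\sin\phi$ and $g\cos\phi$, with $g$ standard Gaussian in $\R^{d-1}$. Rotating $g$ onto a coordinate axis gives
\[
P_k(z)=|g|^2\cos^2\!\phi\,(z-x)P_{k-1}(z),
\]
with $P_{k-1}$ independent of $g$. The absolute Jacobian is $|g|^2\sin2\phi\,\cos^{d-2}\!\phi\,|P_{k-1}(x)|$. Half the area of $S^{d-1}$ is $\pi^{d/2}/\Gamma(d/2)$. So for $h\ge0$, summing over the positive roots,
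\begin{multline*}
\E\Big[|\ell_k|^{\nu-k}\sum_xh\Big(x,\frac{p_k}{z-x}\Big)\Big]\\
=\frac{\sqrt2\,\E|g|^{2(\nu-k+1)}}{2^{d/2}\Gamma(d/2)}\int_0^{\pi/2}\E\big[|\ell_{k-1}|^{\nu-k+1}|p_{k-1}(x)|\,h(x,p_{k-1})\big]\sin\phi\cos^{2\gamma-3}\!\phi\,d\phi .
\end{multline*}
By the duplication formula the constant is $2\alpha/(d-2)!=2\alpha D_{k-1}/D_k$. Also $2\alpha\sin\phi\cos^{2\gamma-3}\!\phi\,d\phi=w(x)\,dx$. Finally, $|p(x)|$ is the Jacobian of $(x,p)\mapsto(z-x)p$.
\end{proof}

\begin{lemma}\label{lem:cplx}
For $\nu\ge2$ and $\im\zeta>0$ we have $\rho_2((z-\zeta)(z-\bar\zeta))=W(\zeta)$.
\end{lemma}

\begin{proof}
Consider the event that the roots of $P_2$ are $z_j=\mu_j^2$ with $\operatorname{Re}\mu_j>0$. It covers both a nonreal pair and two positive roots. If $(S+\mu_jA)v_j=0$, then $(\mu_i+\mu_j)v_i^TAv_j=0$. So the real plane $E$ whose complexification is spanned by $v_1,v_2$ is isotropic for $S$ and $A$, and $SE=AE$. In an orthonormal basis adapted to the flag $E\subset(SE)^\perp$,
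\[
S=\begin{bmatrix}0&0&U\\0&\sigma&*\\U^T&*&*\end{bmatrix},\qquad A=\begin{bmatrix}0&0&V\\0&0&*\\-V^T&*&*\end{bmatrix},
\]
with blocks of sizes $2,\epsilon,2$. Here $\ell_2=\sigma^\epsilon(\det V)^2$, and $H=V^{-1}U$ has eigenvalues $\mu_1,\mu_2$. Conversely, if the eigenvalues of $H$ lie in the right half plane, this form arises from exactly this flag.

Rotate the flag infinitesimally, with blocks $\xi,\xi',\Theta$ in positions $(2,1)$, $(3,2)$, $(3,1)$. Up to sign, the $(1,1)$ blocks of $S$ and $A$ change by $U\Theta+\Theta^TU^T$ and $V\Theta-\Theta^TV^T$. The $(1,2)$ blocks change by $\sigma\xi^T+U\xi'$ and $V\xi'$, plus terms in $\Theta$. The Jacobian of the decomposition is therefore a constant times
\[
(\det V)^2\,|\det H\,\tr H|\cdot|\sigma^2\det V|^\epsilon .
\]
Multiply by $|\ell_2|^{\nu-2}$ and the Gaussian density, substitute $U=VH$, and integrate out everything except $H$. This leaves a constant times
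\[
|\det H\,\tr H|\,\det(\mathrm{Id}+HH^T)^{-\gamma-1/2}\,dH .
\]

With $r=H_{12}-H_{21}$ we have $\det(\mathrm{Id}+HH^T)=(1+z_1)(1+z_2)+r^2$. The image of $dH$ under $(\tr H,\det H,r)$ is a multiple of Lebesgue measure on $\{|r|\ge2|\im\mu_1|\}$. The map $(\tr H,\det H)\mapsto(z_1+z_2,z_1z_2)$ has Jacobian $4|\det H\tr H|$. So on this event
\[
\rho_2=\mathrm{const}\int_{2|\im\mu_1|}^\infty\big((1+z_1)(1+z_2)+r^2\big)^{-\gamma-1/2}dr .
\]
For two positive roots this equals $w(z_1)w(z_2)$ by Lemma \ref{lem:real}, which fixes the constant. For $\mu_1=\tan\phi$, substitute $r=|1+\zeta|\sinh v$ and use $2\im\mu_1=|1+\zeta|\sinh(2\im\phi)$.
\end{proof}

\section{The joint density}\label{sec:joint}

\subsection{A product of measures}
For monic $p,p'$ with roots $z_i,z'_j$, let $\Res(p,p')=\prod(z'_j-z_i)$. Define a product of signed measures on real monic polynomials by
\[
\int h\,d(\mu\star\mu')=\iint h(pp')\Res(p,p')\,d\mu(p)\,d\mu'(p').
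\]
It is associative and graded commutative. Multiplication of polynomials has Jacobian $|\Res|$, so densities multiply by the rule
\begin{equation}\label{eq:star}
(\mu\star\mu')(q)=\sum_{pp'=q}\sgn\Res(p,p')\,\mu(p)\mu'(p').
\end{equation}

Suppose that $\mu$ has degree $k\le\nu$ and that $\prod_j(1+|z_j|)^{\nu-k}$ is $|\mu|$-integrable. This holds for $\rho_k$, since $|\ell_k|\prod(1+|z_j|)\le2^k\max_{|z|=1}|P_k|$. It is inherited by restrictions and by products of degree at most $\nu$. Such a $\mu$ defines an alternating form on polynomials of degree less than $\nu$:
\[
\hat\mu(g_1,\dots,g_k)=\int\frac{\det[g_i(z_j)]}{\Delta(z)}\,d\mu .
\]
Laplace expansion shows that $\widehat{\mu\star\mu'}=\hat\mu\wedge\hat\mu'$.

Write $\rho=\sum_{k\le\nu}\rho_k$, and $\hat\rho(I)$ for the value of $\hat\rho_{|I|}$ on $(z^i)_{i\in I}$. Laplace expansion of $\Delta(z,u)$ gives
\begin{equation}\label{eq:hodge}
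\Delta(u)\int\prod_{a=1}^Np(u_a)\,d\rho_{\nu-N}(p)=\sum_{|I|=N}\sgn(I^c,I)\,\hat\rho(I^c)\det[u_a^i]_{i\in I},
\end{equation}
with complements taken in $\{0,\dots,\nu-1\}$.

\subsection{Proof of Theorem \ref{thm:joint}}
The last assertion of the theorem follows from Lemma \ref{lem:real}. Formula \eqref{eq:joint} is trivial for $k\le1$, so let $\nu\ge2$.

\emph{(a) Moments.} First let $\nu$ be even, and let $L'$ be the coefficient matrix of $L(x,y)$ in the monomial basis. Theorem \ref{thm:prod}, \eqref{eq:minor} and \eqref{eq:hodge} give
\[
\sgn(I^c,I)\,\hat\rho(I^c)=Z_\nu\Pf L'_I\qquad(|I|\text{ even}).
\]
The case $I^c=\emptyset$ shows that $Z_\nu\Pf L'=1$. By \eqref{eq:jacobi}, $\hat\rho(I)=\Pf(L'^{-T})_I$ for every even $I$. That is, $\hat\rho_{2r}=\hat\rho_2^{\wedge r}/r!$.

Now fix $k=2r\ge2$. Let $f$ be a homogeneous polynomial of even degree $N$ in the $k+1$ coefficients, and take $\nu=k+N$. Then $f(p)\Delta(z)$ is alternating of degree less than $\nu$ in each root. So $f$ has the same integral against $\rho_k$ and $\rho_2^{\star r}/r!$. After multiplication by $(\E\ell_0^\nu)^r$ this reads
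\begin{equation}\label{eq:hom}
D_k\,\E\big[\sigma^kf(\sigma P_k)\big]=\frac{D_2^r}{r!}\,\E\Big[f\big(P^{(1)}\cdots P^{(r)}\big)\prod_{i<j}\Res\big(P^{(i)},P^{(j)}\big)\Big].
\end{equation}
Here $\sigma$ is a product of $r-1$ copies of $\ell_0$, the $P^{(i)}$ are copies of $P_2$, all are independent, and $\Res(\ell p,\ell'p')=\ell^2\ell'^2\Res(p,p')$.

\emph{(b) Even degree.} The constants in \eqref{eq:hom} do not depend on $N$. Both $\sigma P_k$ and $P^{(1)}\cdots P^{(r)}$ have degree $r(4+\epsilon)$ in the Gaussian variables. By Lemma \ref{lem:mom}, \eqref{eq:hom} holds for all bounded even Borel $f$.

Let $\nu\ge2$ be arbitrary, possibly smaller than $k$. Take $f(\ell p)=|\ell|^{\nu-k}h(p)$, with $h\ge0$ bounded and compactly supported. This is allowed by truncation, using monotone convergence on the left and dominated convergence on the right. We obtain
\begin{equation}\label{eq:even}
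\rho_{2r}=\rho_2^{\star r}/r! .
\end{equation}

Apply \eqref{eq:star}. An irreducible quadratic has positive resultant with any coprime real monic polynomial. Two quadratics with real roots have negative resultant exactly when their roots interlace. So a matching of the real roots carries the sign $(-1)^{\text{crossings}}$, which is its sign in the Pfaffian. With Lemma \ref{lem:cplx} this proves \eqref{eq:joint} for every even $k$.

\emph{(c) Odd degree.} Apply (b) to $(z-y)p$, where $y>0$ exceeds all real roots of $p$. By Lemma \ref{lem:real} the left side is $w(y)\rho_k(p)$, and the last column of the Pfaffian is $w(y)F(x_i,\infty)$. Cancel $w(y)$. \qed

\medskip
Expanding along that last column shows also that
\begin{equation}\label{eq:odd}
\rho_{2r+1}=\rho_1\star\rho_2^{\star r}/r! .
\end{equation}

\section{Probability count for all types}\label{sec:count}

From now on $\nu=m$. We first extend Theorem \ref{thm:prod} to an odd number of factors.

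\begin{lemma}\label{lem:holes}
For $0\le N\le m$,
\[
\Delta(u)\int\prod_{a=1}^Np(u_a)\,d\rho_{m-N}(p)=Z_m\sum_{|I|=N}\Pf\sL_{I^+}\det[f_i(u_a)]_{i\in I}.
\]
\end{lemma}

\begin{proof}
We first show that the formula holds with some skew-symmetric matrix in place of $\sL$. By \eqref{eq:even} and \eqref{eq:odd}, $\hat\rho=(1+\hat\rho_1)\wedge\exp\hat\rho_2$. Equivalently $\hat\rho(I)=\Pf B_{I^+}$ for a skew-symmetric $B$ of order $m+1$.

If $m$ is odd, then $\Pf B=Z_m\ne0$, and the claim follows from \eqref{eq:hodge} and \eqref{eq:jacobi}. If $m$ is even, apply \eqref{eq:jacobi} to $B$ without its last index. It shows that the functional taking an even form $\xi$ to the top coefficient of $\exp\hat\rho_2\wedge\xi$ is the pairing with $Z_m\exp\beta$, for some bivector $\beta$. On odd forms $\xi$ we must pair $Z_m\exp\beta$ with $\hat\rho_1\wedge\xi$. This is the pairing of $\xi$ with $Z_m\beta'\wedge\exp\beta$, where $\beta'$ is the contraction of $\beta$ with $\hat\rho_1$. The coefficients of $(1+\beta')\wedge\exp\beta$ are bordered Pfaffians, as claimed.

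The matrix is determined by the cases $N=1,2$. The case $N=2$ is Theorem \ref{thm:prod}. For $N=1$ we must check that
\begin{equation}\label{eq:one}
\E[\sgn(\ell_{m-1})P_{m-1}(u)]=(n-2)!\sum_i\sL_{i\infty}f_i(u).
\end{equation}
A principal minor of order $2j$ has mean $(-1)^j(2j-1)!!$ for $S$ and $(2j-1)!!$ for $A$. If $\epsilon=0$, then $\ell_{m-1}>0$ and the left side of \eqref{eq:one} is
\begin{equation}\label{eq:sum}
\sum_{i+j=m-1}(-1)^j(2j-1)!!\,\binom{n-2}{2i}(2i-1)!!\;u^i .
\end{equation}
If $\epsilon=1$, rotate $A$ to $A'\oplus0$. Let $\sigma$ be the last diagonal entry of $S$ and $S'$ the complementary block. Then $\ell_{m-1}=\sigma\det A'$, and $P_{m-1}(u)-\sigma\det(S'+\sqrt uA')$ does not involve $\sigma$. So the left side is \eqref{eq:sum} times $\E|\sigma|=2/\sqrt\pi$. In both cases \eqref{eq:one} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
We discard all terms of degree greater than $m$. Let $\rho^-$ be the restriction of $\rho$ to polynomials with only negative roots. Let $\mu_1$ and $\mu_R$ be the restrictions of $\rho_1$ and $\rho_2$ to positive roots, and $\mu_C$ the restriction of $\rho_2$ to nonreal roots.

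By \eqref{eq:star}, $(1+\mu_1)\star\exp\mu_R$ has density $\prod w(x_j)$ on polynomials with positive roots. Lemma \ref{lem:real} and Theorem \ref{thm:joint} therefore give
\[
s^bt^c\rho=\rho^-\star(1+s\mu_1)\star\exp(s^2\mu_R+t\mu_C).
\]
Since $\mu_1\star\mu_1=0$, we can eliminate $\rho^-$ by comparing with $s=t=1$:
\[
s^bt^c\rho=\rho\star\xi,\qquad\xi=\big(1+(s-1)\mu_1\big)\star\exp\big((s^2-1)\mu_R+(t-1)\mu_C\big).
\]
Take the total mass in degree $m$. If $p'$ has roots $u_a$, then $\Res(p,p')=\prod p(u_a)$. So Lemma \ref{lem:holes} yields
\[
\E[s^bt^c]=\sum_I\Pf\sL_{I^+}\;\hat\xi\big((f_i)_{i\in I}\big).
\]
The last factor equals $\Pf\sX_{I^+}$ once we show that $\hat\mu_1,\hat\mu_R,\hat\mu_C$ have matrices $\sT\eta$, $\sT\mathsf R\sT^T$, $\sT\mathsf C\sT^T$ in the basis $(f_i)$.

With $z=\tan^2\phi$ we have $\alpha(1+z)^{-\gamma}f_i(z)\,dz=\sum_q\sT_{iq}\sin q\phi\,d\phi$. The three claims thus reduce to
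\begin{gather*}
\int_0^{\pi/2}\sin q\phi\,d\phi=\eta_q,\qquad\int_0^{\pi/2}\!\!\int_0^{\pi/2}\sgn(\psi-\phi)\sin q\phi\,\sin r\psi\,d\phi\,d\psi=\mathsf R_{qr},\\
4\int_0^\infty\!\!\int_0^{\pi/2}\im\big(\sin q(x-\ii y)\,\sin r(x+\ii y)\big)\,\omega(2y)\,dx\,dy=\mathsf C_{qr}.
\end{gather*}
The first two are elementary. In the third, the imaginary part equals
\[
\tfrac12\big[\sin((q-r)x)\sinh((q+r)y)-\sin((q+r)x)\sinh((q-r)y)\big].
\]
Integration by parts and the beta integral
\[
\int_0^\infty\frac{\cosh(jv/2)}{\cosh^{2\gamma}v}\,dv=4^{\gamma-1}\frac{\Gamma(\gamma+j/4)\Gamma(\gamma-j/4)}{\Gamma(2\gamma)}
\]
give $\int_0^\infty\sinh(jy)\,\omega(2y)\,dy=\theta_j$, which proves the third. The determinant form of the theorem is \eqref{eq:square}.
\end{proof}

\section{The probability of a compact group}\label{sec:compact}

Almost surely, $G_J$ is compact exactly when all roots of $p_m$ are negative. For $x<0$ put
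\[
u(x)=\frac1{1-x}\in(0,1),\qquad v(x)=(2m/e)^{-m}(1-x)^{m-1},
\]
and let $\tilde F(x,y)=v(x)v(y)F(x,y)$, with $v(\infty)=1$. Stirling's formula gives $\log Z_m=m^2\log(2m)-\frac32m^2+O(m\log m)$. So by Theorem \ref{thm:joint},
\begin{gather*}
\mathbb P(G_J\text{ is compact})=e^{m^2/2+O(m\log m)}\,\mathcal I,\\
\mathcal I=\int_{x_1<\dots<x_m<0}\Delta(u(x))\Pf[\tilde F(x_i,x_j)]\,dx .
\end{gather*}
We must show that $\mathcal I=4^{-m^2/2+o(m^2)}$. The difficulty is cancellation inside the Pfaffian, which we avoid by placing the roots in close pairs.

\begin{lemma}\label{lem:est}
Fix a compact interval $K\subset(-\infty,0)$ and $\tau>0$. There are $C,\delta_0>0$ such that the following hold for all large $m$.
\begin{enumerate}
\item[(a)] The integrals of $|\tilde F(x,\infty)|$ and of $|u(x)-u(y)|\,|\tilde F(x,y)|$ over negative arguments are at most $m^C$.
\item[(b)] On the interior of $K$, and on the interior of $\{(x,y)\in K^2:|x-y|>m^{-3}\}$, the distributions $\partial_x\tilde F(x,\infty)$ and $\partial_x\tilde F(x,y)$ respectively are measures of total variation at most $m^C$.
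\item[(c)] For $x\in K$ and $0<y-x<\delta_0$, both $\tilde F(x,\infty)$ and $\tilde F(x,y)$ are at least $e^{-\tau m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

We also use two classical facts about an interval of length $\lambda$, whose transfinite diameter is $\lambda/4$ \cite{Ra}. The maximum of $|\Delta|$ over $r$ of its points is $(\lambda/4)^{r^2/2}e^{o(r^2)}$, and the value of $|\Delta|$ at its $r$ Chebyshev nodes has the same form.

\begin{proof}[Proof of Theorem \ref{thm:compact}]
Let $r=\lfloor m/2\rfloor$ and $r'=\lceil m/2\rceil$.

\emph{Upper bound.} Expand the Pfaffian into its $e^{O(m\log m)}$ matchings and fix one. There are $2^r$ ways to choose one point from each of the $r$ finite pairs, and two points from different pairs are chosen together in $2^{r-2}$ of them. Multiplying the bounds for these $2^r$ Vandermonde determinants, we find that the factors of $\Delta(u(x))$ joining different pairs have product at most $4^{-2r^2+o(m^2)}$. Factors involving an unpaired point are at most $1$. What remains has integral at most $m^{Cr'}$ by (a). Hence $\mathcal I\le4^{-m^2/2+o(m^2)}$.

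\emph{Lower bound.} Fix $K$ and $\tau$, let $\lambda$ be the length of $u(K)$, and put $\delta=e^{-5\tau m}$. Let $K_1<\dots<K_{r'}$ be intervals of length $m^{-3}$ centered at the preimages of the $r'$ Chebyshev nodes of $u(K)$. Their distances from each other and from the ends of $K$ are at least a constant times $m^{-2}$.

Choose $x_i\in K_i$ for $i\le r'$ and $\delta_i\in[\delta,2\delta]$ for $i\le r$, independently and uniformly. Use the $m$ points $x_i$ and $x_i'=x_i+\delta_i$. These configurations have volume $m^{-3r'}\delta^r$, and on them
\[
\Delta(u)\ge\delta^r(\lambda/4)^{m^2/2}e^{-o(m^2)}.
\]

Each point has density at most $m^3$. By (a), (b) and Markov's inequality there is $C'$ such that, with probability at least $1/2$, the following hold simultaneously. Every entry between points with different indices $i$, and every entry in the column $\infty$, is at most $m^{C'}$ in absolute value. Moreover
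\[
|\tilde F(x_i',y)-\tilde F(x_i,y)|\le m^{C'}\delta
\]
whenever $y$ is $\infty$ or a point with an index other than $i$.

For each $i\le r$, subtract row and column $x_i$ from row and column $x_i'$. Then multiply row and column $x_i$ by $\delta^{1/4}$, and row and column $x_i'$ by $\delta^{-1/4}$. The Pfaffian is unchanged. So are the $2\times2$ diagonal blocks, whose singular values are at least $e^{-\tau m}$ by (c). For odd $m$ the last block belongs to $(x_{r'},\infty)$. All other entries are now at most $2m^{C'}\delta^{1/4}=2m^{C'}e^{-5\tau m/4}$.

For large $m$, every singular value of the whole matrix is therefore at least $e^{-\tau m}/2$. The Pfaffian is nonnegative, being a multiple of a density, so it is at least $(e^{-\tau m}/2)^{r'}$. Altogether
\[
\mathcal I\ge(\lambda/4)^{m^2/2}e^{-6\tau m^2}
\]
for large $m$. Let $\tau\to0$ and $\lambda\to1$.
\end{proof}

\appendix
\section{Proofs of Lemmas \ref{lem:mom} and \ref{lem:est}}\label{app}

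\subsection{Proof of Lemma \ref{lem:mom}}
Add unused Gaussian coordinates so that $\dim g_j+\deg\psi_j$ has the same value $q$ for $j=1,2$. Let $d$ be the degree of the $\Phi_j$. In polar coordinates,
\[
\E[\psi_j(g_j)f(\Phi_j(g_j))]=\int_0^\infty\!\!\int f(r^dy)\,d\mu_j(y)\;r^{q-1}e^{-r^2/2}\,dr,
\]
where $\mu_j$ is a compactly supported signed measure. Taking $f$ homogeneous shows that $\mu_1$ and $\mu_2$ have the same even moments. By the Weierstrass theorem their even parts agree. \qed

\subsection{Proof of Lemma \ref{lem:est}}
We treat $k=1,2$ together, with $J$ of size $d=2k+\epsilon$. Let $x_1,\dots,x_k$ be the roots of $P_k$. When they are negative, $|\ell_k|\prod(1-x_j)=|P_k(1)|$. So $|\Delta(u(x))|\,|\tilde F|\,dx$ is the distribution of the ordered roots, on that event, under the Gaussian measure with weight
\[
\beta_m|P_k(1)|^{m-k},\qquad\beta_m=\frac{D_k(2m/e)^{-km}}{\E|\ell_0|^m}=(2m/e)^{-dm/2}m^{O(1)}.
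\]
In the Frobenius norm,
\begin{equation}\label{eq:had}
|P_k(1)|=|\det(\sqrt2J)|\le H(J):=(2\|J\|^2/d)^{d/2},
\end{equation}
with equality for multiples of orthogonal matrices. For each fixed $j$, Stirling's formula gives
\begin{equation}\label{eq:rad}
m^{-O(1)}\le\beta_m\,\E H(J)^{m+j}\le m^{O(1)}.
\end{equation}
These two estimates prove (a).

\emph{(b)} Let $\Pi$ be the spectral projector of $(S^{-1}A)^2$ for the eigenvalue $1/x_1$. It is a polynomial in $(S^{-1}A)^2$, so $S\Pi$ is symmetric. Replacing $S$ by $S(\mathrm{Id}+t\Pi)$ multiplies $x_1$ by $(1+t)^2$ and fixes the other root. So the vector field $\mathcal V=(S\Pi/(2x_1),0)$ on pairs $(S,A)$ lifts $\partial/\partial x_1$. Its components and their derivatives are polynomials in $J$ and the roots, divided by a fixed power of $\ell_k\Delta(x)\prod x_j$.

Let $h$ be a smooth function with $|h|\le1$ and compact support in the region of (b). For $k=2$ we treat the two orderings of the roots separately. Then
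\[
\int|\tilde F|\,\partial_{x_1}h\,dx=\beta_m\,\E\Big[\frac{|P_k(1)|^{m-k}}{|\Delta(u(x))|}\,\mathcal Vh\Big].
\]
On the support of $h$, $|\ell_k|$ and $|P_k(1)|$ are comparable. So for large $m$ the field $h\,|P_k(1)|^{m-k}\mathcal V/|\Delta(u(x))|$, extended by zero, is $C^1$, including across $\ell_k=0$. Gaussian integration by parts bounds the expression by
\[
m^{O(1)}\beta_m\,\E\big[(1+\|J\|)^{O(1)}|P_k(1)|^{m-O(1)}\big].
\]
This is $m^{O(1)}$ by \eqref{eq:had} and \eqref{eq:rad}.

\emph{(c)} Let $x=-y^2\in K$. We claim that there is a matrix $J$ with $p_k=(z-x)^k$ and $|P_k(1)|>e^{-\tau/2}H(J)$, at which $J\mapsto p_k$ is a submersion. For $d=2$ take $S=y\,\mathrm{Id}$ and $A=\Omega$. For $d=4$ take
\[
S=\begin{bmatrix}\xi\,\mathrm{Id}&y\Omega\\-y\Omega&\xi'\,\mathrm{Id}\end{bmatrix},\qquad A=\begin{bmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{bmatrix}.
\]
Then $P_2=z^2+2(y^2+\xi\xi')z+(y^2-\xi\xi')^2$. At $\xi=0$ and $\xi'\ne0$, the variables $(y,\xi)$ already give a submersion. As $\xi'\to0$, $S+A$ tends to $\sqrt{1+y^2}$ times an orthogonal matrix. For $d=3,5$, append the diagonal entry $\sqrt{1+y^2}$ to $S$ and a zero to $A$. This proves the claim.

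Both $p_k$ and $|P_k(1)|/H(J)$ depend only on $J/\|J\|$, which is independent of $\|J\|$. Restrict to a small neighborhood of the above direction. It follows that, on a fixed neighborhood of $(z-x)^k$, the weighted distribution of $p_k$ has density in the coefficients at least
\[
\mathrm{const}\cdot e^{-\tau m/2}\beta_m\,\E H(J)^{m-k}.
\]
Where the roots are negative, this density is $|\tilde F|/\prod(1-x_j)^{k-1}\le|\tilde F|$. Now use \eqref{eq:rad} and the compactness of $K$. \qed

\end{document}
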